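\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\def\bR{{\mathbf R}}\def\bE{{\mathbf E}}\def\bT{{\mathbf T}}\def\bD{{\mathbf D}}
\def\cX{{\cal X}}\def\cN{{\cal N}}\def\cB{{\cal B}}\def\cT{{\cal T}}
\def\cS{{\cal S}}\def\cR{{\cal R}}\def\cZ{{\cal Z}}\def\cC{{\cal C}}
\def\Risk{{\rm Risk}}\def\Opt{{\rm Opt}}\def\Prob{{\rm Prob}}
\def\Tr{\mathop{\rm Tr}}\def\Cov{{\rm Cov}}\def\Eig{{\rm Eig}}
\def\qed{\hfill$\square$\par\medskip}

\begin{document}
\title{On the price of efficient robust recovery\\ from indirect observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of $Bx_*$ from $\omega=Ax_*+N\nu_*+\xi\in\bR^m$, where $\xi$ is sub-Gaussian, $x_*$ lies in an ellitope, and the nuisance set and the unit ball of the loss norm are polars of ellitopes. Bekri, Juditsky and Nemirovski construct a polyhedral estimate whose risk is within a logarithmic factor of the best value of a semidefinite risk bound. That value can exceed the minimax risk by a factor of order $m^{1/2}$. Under the same assumptions we construct, efficiently and deterministically, a polyhedral estimate which satisfies their guarantee without the logarithmic factor and whose risk is, up to logarithms, within $m^{1/4}$ of the {\em minimax risk}. The matrices $A$, $B$, $N$ are arbitrary. Under the planted clique conjecture, no polynomial time estimate attains an exponent below $1/4$.
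\end{abstract}

\section{Situation and goals}
\subsection{Introduction}
A linear inverse problem with both random and adversarial errors combines statistical estimation with optimal recovery. Our subject is the version in which $Bx_*$ is to be recovered from
\begin{equation}\label{obs}
\omega=Ax_*+N\nu_*+\xi\in\bR^m,
\end{equation}
where $\xi$ is random, and the signal $x_*$ and the nuisance $\nu_*$ range over known convex sets $\cX$ and $\cN$.

Efficient near-minimax estimates are available for arbitrary matrices when $Bx_*$ is a scalar \cite{Don}. They are also available when $\cX$, $\cN$ and the dual ball of the loss norm are ellitopes \cite{JN18,JN20}. This leaves out the usual convex models of gross errors, such as $\ell_1$-balls and block $\ell_1$-balls, which are {\em polars} of ellitopes.

Bekri, Juditsky and Nemirovski \cite{BJN} treat this ``co-ellitopic'' case. They bound the risk of the polyhedral estimate with contrast matrix $G$ by a computable quantity $\Opt[G]$. Their Theorem 2.1 produces, by a randomized procedure, an estimate with
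\begin{equation}\label{old}
\Risk_\epsilon\le 2\sqrt\alpha\,\Opt,\qquad \Opt=\inf_G\Opt[G],\quad \alpha=2\sqrt2\ln\big(4m^2(J+1)\big),
\end{equation}
where $J$ is the number of quadratic constraints describing the polar of the nuisance set. The benchmark in (\ref{old}) is itself an upper bound. We show in Section \ref{illus} that it can be of order $\sqrt m\,\Risk_*$, where $\Risk_*$ is the minimax risk.

Theorem \ref{main} below replaces (\ref{old}), under the same assumptions, with
\begin{equation}\label{new}
\Risk_\epsilon\le\min\big\{2\,\Opt,\ \ (\mbox{logarithmic factor})\cdot m^{1/4}\,\Risk_*\big\}.
\end{equation}
Theorem \ref{hard} shows that the exponent $1/4$ is optimal among all polynomial time estimates, polyhedral or not, if the planted clique conjecture holds. The second bound in (\ref{new}) is the main point. To prove it, we inscribe into $\cN$ an ellipsoid given by the saddle point of a log-determinant game. Suitable contrasts then split every possible recovery error into two parts. One belongs to an ellitopic subproblem, and the other is hard to detect in the observation. The second bound is a comparison with $\Risk_*$ and, unlike the first, is not a computable certificate. We do not claim that its logarithmic factor is optimal.

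Apart from \cite{BJN}, the closest work is \cite{JN22}, on signals in the intersection of an ellitope and a polytope. We borrow from it the idea of controlling a quadratic form on a polytope through linear forms. That paper and the recent paper \cite{JN26} on sparse signals provide computable risk bounds. To our knowledge, they do not compare these bounds with the minimax risk of recovering a vector under general matrices. Efficient near-minimax estimates under Euclidean loss are known for prediction over $\ell_1$-balls \cite{Zh}, for certain type-2 bodies \cite{Ney25}, and for balls of symmetric norms \cite{Ney26}. These results do not cover (\ref{obs}) with co-ellitopic $\cN$. A computational gap for a particular semidefinite representable signal set, conditional on the low-degree conjecture, appears in \cite[Appendix G]{Ney25}. The use of planted clique to prove such gaps in statistics goes back to \cite{BR}.

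\paragraph{Organization of the paper.} Sections \ref{prob} and \ref{ell} fix the setting. The estimate is built and analysed in Section \ref{upper}, and the lower bound is proved in Section \ref{lower}. The appendix contains a restricted isometry bound used there.

\subsection{The problem}\label{prob}
The data are matrices $A\in\bR^{m\times p}$, $N\in\bR^{m\times n}$, $B\in\bR^{q\times p}$, sets $\cX\subset\bR^p$, $\cN\subset\bR^n$, and a norm $\|\cdot\|$ on $\bR^q$. For $\epsilon\in(0,1)$, the $\epsilon$-risk of an estimate $\widehat w$ based on (\ref{obs}) is
\[
\Risk_\epsilon[\widehat w]=\inf\big\{\rho:\ \Prob\{\|\widehat w(\omega)-Bx_*\|>\rho\}\le\epsilon\ \ \forall x_*\in\cX,\ \nu_*\in\cN\big\}.
\]

\paragraph{Observation noise assumption.} The noise is sub-Gaussian with known parameter $\sigma>0$. Dividing $\omega,A,N$ by $\sigma$, we take $\sigma=1$, so that $\bE e^{h^T\xi}\le e^{\|h\|_2^2/2}$ for all $h$.

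Our benchmark $\Risk_*$ is the infimum of $\Risk_{1/16}[\widehat w]$ over all estimates when $\xi$ is standard Gaussian. For $\epsilon\le1/16$ it is a lower bound on the minimax $\epsilon$-risk under Gaussian noise, and hence under the whole sub-Gaussian class.

\subsection{Ellitopes}\label{ell}
A {\em basic ellitope} \cite{JN18,BJN} is a set
\[
\cX=\{x:\ \exists t\in\cT:\ x^TT_kx\le t_k,\ k\le K\}.
\]
Here $T_k\succeq0$ and $\sum_kT_k\succ0$. The set $\cT\subset\bR^K_+$ is convex and compact, has nonempty interior, and is monotone: $0\le t'\le t\in\cT$ implies $t'\in\cT$. Examples are bounded intersections of centered elliptic cylinders and $\ell_r$-balls with $r\ge2$.

\paragraph{Main assumption.} The signal set $\cX$ is as above. The polar $\cB_*$ of the unit ball of $\|\cdot\|$ is a basic ellitope with data $(S_\ell,\ \ell\le L;\ \cS)$. The nuisance set $\cN$ is the polar of a basic ellitope with data $(R_j,\ j\le J;\ \cR)$.

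In \cite{BJN} the last assumption is imposed on $N\cN$. That case is included: replace $(N,\cN)$ with $(I_m,N\cN)$. We call a construction {\em efficient} if it consists of polynomially many eigenvalue decompositions and explicit convex or convex-concave problems. As in \cite{BJN}, the sets $\cT,\cS,\cR$ are assumed computationally tractable and these problems are treated as solved exactly.

\paragraph{Notation.} The letters $C,c$ denote positive absolute constants, $\phi_{\cal Y}$ is the support function of a set ${\cal Y}$, and $|\cdot|_{\cal Y}$ is its gauge. We write $[x;\nu]$ for vertical concatenation and put $\cZ=\cX\times\cN$ and $\pi(g)=\phi_\cN(N^Tg)$. We set $T[\mu]=\sum_k\mu_kT_k$ and define $S[\cdot]$, $R[\cdot]$ likewise.

By separation and monotonicity,
\begin{equation}\label{sep}
\mbox{a vector $t\ge0$ lies in $\cT$ if and only if $\mu^Tt\le\phi_\cT(\mu)$ for all $\mu\ge0$,}
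\end{equation}
and the same holds for $\cS$ and $\cR$. Hence the convex compact sets
\[
\bT=\{T[\mu]:\mu\ge0,\ \phi_\cT(\mu)\le1\},\qquad \bD=\{R[\mu]:\mu\ge0,\ \phi_\cR(\mu)\le1\}
\]
satisfy
\begin{equation}\label{rep}
|x|_\cX^2=\max_{T\in\bT}x^TTx,\qquad \phi_\cN^2(h)=\max_{D\in\bD}h^TDh.
\end{equation}
Comparing support functions, we get
\begin{equation}\label{inscr}
|D^{1/2}u|_\cN\le\|u\|_2\qquad\forall D\in\bD,\ u\in\bR^n.
\end{equation}

\section{Co-ellitopic nuisance}\label{upper}
\subsection{Risk analysis}
The polyhedral estimate with contrast matrix $G$ is $\widehat w_G=B\widehat x$, where $[\widehat x;\widehat\nu]$ minimizes $\|G^T(Ax+N\nu-\omega)\|_\infty$ over $\cZ$. Put
\[
\cZ[G]=\{[x;\nu]\in\cZ:\ \|G^T(Ax+N\nu)\|_\infty\le1\}.
\]
If $\|G^T\xi\|_\infty\le1$, the minimal value is at most 1, and so $\frac12[\widehat x-x_*;\widehat\nu-\nu_*]\in\cZ[G]$. This gives the standard bound \cite{JN20}
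\begin{equation}\label{basic}
\Prob\{\|G^T\xi\|_\infty>1\}\le\epsilon\quad\Rightarrow\quad\Risk_\epsilon[\widehat w_G]\le2\max_{[x;\nu]\in\cZ[G]}\|Bx\|.
\end{equation}
All our contrasts are eigenvectors. For $\Theta\succeq0$, let $\Eig[\Theta]$ be an orthogonal matrix whose columns are eigenvectors of $\Theta$. Expanding a vector $a$ in this basis, we see that
\begin{equation}\label{eig}
\|\Eig[\Theta]^Ta\|_\infty\le\varkappa\quad\Rightarrow\quad a^T\Theta a\le\varkappa^2\Tr\Theta.
\end{equation}

We now recall the bound of \cite[Proposition 2.1]{BJN}. Call $(\lambda,\mu,\Theta)$ {\em admissible} if $\lambda\ge0$, $\mu\ge0$, $\Theta\succeq0$ and
\begin{equation}\label{lmi}
v^TBx\le v^TS[\lambda]v+x^TT[\mu]x+x^TA^T\Theta Ax\qquad\forall v,x.
\end{equation}
This is a linear matrix inequality. For $G=[g_1,\dots,g_M]$, let
\begin{align*}
\psi[G]&=\max_i\pi(g_i)+\sqrt{2\ln(2M/\epsilon)}\,\max_i\|g_i\|_2,\\
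\Opt[G]&=\min\Big\{\phi_\cS(\lambda)+4\phi_\cT(\mu)+4\psi^2[G]\sum_i\gamma_i\Big\},
\end{align*}
the minimum being over $\lambda,\mu$ and $\gamma\ge0$ such that $(\lambda,\mu,\sum_i\gamma_ig_ig_i^T)$ is admissible. In (\ref{old}) and below, $\Opt$ is the infimum of $\Opt[G]$ over $m\times M$ matrices, for any fixed $M\ge m$.

\subsection{Bounding the minimax risk from below}
We use two classical arguments, one with two points and one with a Gaussian prior (cf.\ \cite{Don,JN18}).

\begin{proposition}\label{low}
{\rm(i)} For every $z=[x;\nu]$,
\[
\|Bx\|\le\max\{|z|_\cZ,\ \|Ax+N\nu\|_2\}\,\Risk_*.
\]
{\rm(ii)} If $z=[x;\nu]$ is a centered Gaussian vector with $\Cov(Ax+N\nu)\preceq I_m$, then
\[
(\bE\|Bx\|^2)^{1/2}\le C\,(1+\bE|z|_\cZ)\,\Risk_*.
\]
\end{proposition}
{\bf Proof.} (i) By homogeneity, assume that the maximum equals 1. An estimate with $1/16$-risk less than $\|Bx\|$ would yield a test between $z$ and $-z$ with both error probabilities at most $1/16$. The two observation means are within distance 2 of each other. So the average error of any test is at least the probability that a standard normal variable exceeds 1, which is more than $1/16$.

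(ii) Write $z=Fg$ with $g$ standard Gaussian, so that $H=[A,N]F$ has spectral norm at most 1. Let $t=1+8\bE|z|_\cZ$. Then $z/t\in\cZ$ with probability at least $7/8$. Fix $\rho>\Risk_*$ and an estimate $\widehat w$ with $1/16$-risk less than $\rho$. For $\omega=Hg/t+\xi$, with $\xi$ standard Gaussian and independent of $g$, we have
\[
\Prob\{\|\widehat w(\omega)-Bx/t\|\le\rho\}\ge3/4.
\]
Given $\omega$, the vector $g$ is Gaussian with covariance $(I+t^{-2}H^TH)^{-1}\succeq\frac12I$. It is therefore the sum of a centered Gaussian vector with covariance $\frac12I$ and an independent vector. By Anderson's inequality, the above probability is at most $\Prob\{\|Bx\|\le\sqrt2\,t\rho\}$. The root mean square of a norm of a centered Gaussian vector is at most an absolute constant times its $3/4$-quantile \cite[Section 3.1]{LT}, and (ii) follows. \qed

\subsection{Synthesis of contrast matrices}
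\paragraph{A. The semidefinite bound.} Put $\varkappa_0=\sqrt{2\ln(4m/\epsilon)}$ and $\chi(\Theta)=\max_{D\in\bD}\Tr(\Theta NDN^T)$. Consider the convex problem
\begin{equation}\label{sdp0}
\Opt_0=\min_{(\lambda,\mu,\Theta)\ {\rm admissible}}\big\{\phi_\cS(\lambda)+4\phi_\cT(\mu)+8\varkappa_0^2\Tr\Theta+8\chi(\Theta)\big\}.
\end{equation}
It is feasible and its objective is coercive, so it has an optimal solution. Let $\Theta_0$ be the $\Theta$-component of that solution. In \cite{BJN}, such a matrix is decomposed into contrasts each of which is insensitive to the nuisance, and this costs the factor $\alpha$. We bound the effect of the nuisance on the whole quadratic form instead.

\begin{proposition}\label{propA}
Let $G_0=\varkappa_0^{-1}\Eig[\Theta_0]$. Then $2\|Bx\|\le\Opt_0\le2\,\Opt$ for all $[x;\nu]\in\cZ[G_0]$.
\end{proposition}
{\bf Proof.} For $\nu\in\cN$, (\ref{rep}) gives
\[
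\|\Theta_0^{1/2}N\nu\|_2^2\le\max_{\|e\|_2=1}\pi^2(\Theta_0^{1/2}e)
=\max_{\|e\|_2=1,\ D\in\bD}e^T\Theta_0^{1/2}NDN^T\Theta_0^{1/2}e\le\chi(\Theta_0).
\]
Together with (\ref{eig}) for $a=Ax+N\nu$, this yields $x^TA^T\Theta_0Ax\le2\varkappa_0^2\Tr\Theta_0+2\chi(\Theta_0)$. Applying (\ref{lmi}) to $2x$ and maximizing over $v\in\cB_*$, we get $2\|Bx\|\le\Opt_0$.

Now let $(\lambda,\mu,\gamma)$ be optimal for $\Opt[G]$, and put $\Theta=\sum_i\gamma_ig_ig_i^T$. We have $\chi(\Theta)\le\sum_i\gamma_i\pi^2(g_i)$ and $\varkappa_0^2\le4\ln(2M/\epsilon)$, so
\[
\varkappa_0^2\Tr\Theta+\chi(\Theta)\le2\psi^2[G]\sum_i\gamma_i.
\]
The triple $(2\lambda,\mu/2,\Theta/2)$ is admissible, as is seen by applying (\ref{lmi}) to $\sqrt2v$ and $x/\sqrt2$. Its objective value in (\ref{sdp0}) is at most $2\,\Opt[G]$. \qed

\paragraph{B. Selecting an ellipsoid in $\cN$.} Put
\begin{equation}\label{par}
\varkappa=\sqrt{2\ln\big(4m(K+J+1)/\epsilon\big)},\qquad\tau=\varkappa\sqrt m\ \ge1.
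\end{equation}
Fix a positive definite $\overline T\in\bT$, for instance a small multiple of $\sum_kT_k$. The set $\bT_+=\frac12(\overline T+\bT)\subset\bT$ is convex and compact, and consists of positive definite matrices. Consider the game
\begin{equation}\label{game}
\min_{T\in\bT_+}\max_{D\in\bD}\ \ln\det Q(T,D),\qquad Q(T,D)=I_m+\tau^{-1}AT^{-1}A^T+NDN^T.
\end{equation}
One player circumscribes an ellipsoid about $\cX$, and the other inscribes an ellipsoid into $\cN$. Payoffs of this form occur in mutual information games \cite{DC}. We use the optimality conditions in the manner of the Kiefer--Wolfowitz equivalence theorem \cite{KW}.

\begin{proposition}\label{propB}
The game (\ref{game}) is convex-concave and has a saddle point $(T,D)$. The matrices
\[
W=Q(T,D)^{-1},\qquad P=\tau^{-1}T^{-1}A^TW
\]
satisfy, for all $T'\in\bT$ and $D'\in\bD$,
\begin{equation}\label{tr}
\Tr(P^TT'P)\le2m/\tau,\qquad\Tr(WND'N^TW)\le m.
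\end{equation}
\end{proposition}
{\bf Proof.} Concavity in $D$ is clear. With $E=\tau^{-1}A^T(I_m+NDN^T)^{-1}A\succeq0$, the payoff equals
\[
\ln\det(I_m+NDN^T)+\ln\det(T+E)-\ln\det T.
\]
Its second derivative in $T$ along a symmetric direction $H$ is
\[
\Tr(T^{-1}HT^{-1}H)-\Tr\big((T+E)^{-1}H(T+E)^{-1}H\big).
\]
This is nonnegative because $0\preceq(T+E)^{-1}\preceq T^{-1}$. The payoff is smooth and both domains are convex and compact, so a saddle point exists.

At the saddle point, the gradient in $D$ is $N^TWN$, and the gradient in $T$ is $-Y$ with $Y=\tau^{-1}T^{-1}A^TWAT^{-1}$. The nonnegative numbers $\Tr(YT)$ and $\Tr(WNDN^T)$ satisfy
\begin{equation}\label{df}
\Tr(YT)+\Tr(WNDN^T)=\Tr(I_m-W)\le m.
\end{equation}
Since $0\prec W\preceq I_m$, we have $W^2\preceq W$, and therefore $\tau PP^T\preceq Y$. Optimality of $T$ against $\frac12(\overline T+T')\in\bT_+$ gives
\[
\tau\Tr(P^TT'P)\le\Tr\big(Y(\overline T+T')\big)\le2\Tr(YT)\le2m.
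\]
Optimality of $D$ against $D'$ gives
\[
\Tr(WND'N^TW)\le\Tr(WND'N^T)\le\Tr(WNDN^T)\le m.
\]
This proves (\ref{tr}). \qed
From now on, $T,D,W,P$ are as in Proposition \ref{propB}.

\paragraph{C. The ellitopic subproblem.} If $\cN$ is replaced with the ellipsoid $\{D^{1/2}u:\|u\|_2\le1\}$, the design of \cite{JN20} applies. It leads to the convex problem
\begin{equation}\label{sdp1}
\Opt_1=\min\big\{\phi_\cS(\lambda)+\phi_\cT(\mu)+\gamma+\Tr\Theta\big\}
\end{equation}
over $\lambda\ge0$, $\mu\ge0$, $\gamma\in\bR_+$ and $\Theta\succeq0$ such that, for all $v,x,u$,
\begin{equation}\label{lmi1}
v^TBx\le v^TS[\lambda]v+x^TT[\mu]x+\gamma\|u\|_2^2+\big\|\Theta^{1/2}(Ax+ND^{1/2}u)\big\|_2^2.
\end{equation}
This problem is solvable for the same reasons as (\ref{sdp0}). Let $\Theta_1$ be the $\Theta$-component of an optimal solution. The next statement is a version of the near-optimality results of \cite{JN18,JN20}, which we prove in the form we need.

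\begin{proposition}\label{propC}
One has $\Opt_1\le C\sqrt{\ln(2K)\ln(2L)}\,\Risk_*$.
\end{proposition}
{\bf Proof.} The matrix inequality (\ref{lmi1}) is strictly feasible (take $\lambda,\mu,\gamma$ large), so it has a positive semidefinite Lagrange multiplier. Regard the multiplier as the covariance of a centered Gaussian vector $[v;x;u]$, and put $\nu=D^{1/2}u$. By duality,
\begin{align*}
\Opt_1={}&\bE\,v^TBx+\inf_{\lambda\ge0}\big[\phi_\cS(\lambda)-\bE\,v^TS[\lambda]v\big]+\inf_{\mu\ge0}\big[\phi_\cT(\mu)-\bE\,x^TT[\mu]x\big]\\
&+\inf_{\gamma\ge0}\gamma\big[1-\bE\|u\|_2^2\big]+\inf_{\Theta\succeq0}\Tr\big(\Theta[I_m-\Cov(Ax+N\nu)]\big).
\end{align*}
By homogeneity each infimum is $0$ or $-\infty$, so all four vanish. In view of (\ref{sep}), this means that
\begin{gather*}
(\bE\,v^TS_\ell v)_\ell\in\cS,\qquad t:=(\bE\,x^TT_kx)_k\in\cT,\\
\bE\|u\|_2^2\le1,\qquad\Cov(Ax+N\nu)\preceq I_m.
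\end{gather*}
If $t_k=0$, then $x^TT_kx=0$ almost surely. Otherwise $\zeta_k=x^TT_kx/t_k$ is a convex combination of squares of standard normal variables, and $\bE e^{\zeta_k/4}\le\sqrt2$. Hence
\[
\bE|x|_\cX^2\le\bE\max_k\zeta_k\le4\ln(2K).
\]
In the same way, $\bE|v|_{\cB_*}^2\le4\ln(2L)$. By (\ref{inscr}), $\bE|\nu|_\cN\le1$. It remains to write $\Opt_1\le(\bE|v|^2_{\cB_*})^{1/2}(\bE\|Bx\|^2)^{1/2}$ and apply Proposition \ref{low}(ii). \qed

\subsection{Putting things together}
Our contrast matrix is $G=[G_0,\varkappa^{-1}G_1]$, where $G_1$ consists of the $K+J+1$ blocks
\begin{equation}\label{G}
\Eig[\Theta_1],\qquad\Eig[P^TT_kP]\ \ (k\le K),\qquad\Eig[WNR_jN^TW]\ \ (j\le J).
\end{equation}
It has $m(K+J+2)$ columns and is obtained efficiently, without randomization, from (\ref{sdp0}), (\ref{game}) and (\ref{sdp1}).

\begin{theorem}\label{main}
Under the assumptions of Sections \ref{prob} and \ref{ell}, for all $A,B,N$ and $\epsilon\in(0,1)$, the polyhedral estimate with this contrast matrix satisfies
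\[
\Risk_\epsilon[\widehat w_G]\le\min\Big\{2\,\Opt,\ \ C\sqrt{\ln(2K)\ln(2L)}\,\big(\varkappa+\sqrt\varkappa\,m^{1/4}\big)\,\Risk_*\Big\},
\]
where $\varkappa$ is given by (\ref{par}).
\end{theorem}
{\bf Proof.} For a unit vector $e$ and $s>0$ we have $\Prob\{|e^T\xi|>s\}\le2e^{-s^2/2}$. By the choice of $\varkappa_0$ and $\varkappa$, each of the events $\|G_0^T\xi\|_\infty>1$ and $\|G_1^T\xi\|_\infty>\varkappa$ has probability at most $\epsilon/2$. Thus (\ref{basic}) applies. Since $\cZ[G]\subset\cZ[G_0]$, Proposition \ref{propA} gives the first bound.

To prove the second, fix $[x;\nu]\in\cZ[G]$ and put
\[
a=Ax+N\nu,\quad h=Wa,\quad x_1=Pa,\quad u=D^{1/2}N^Th,\quad\nu_1=D^{1/2}u.
\]
The identity $a=Q(T,D)h$ reads
\begin{equation}\label{split}
a=h+Ax_1+N\nu_1.
\end{equation}

\paragraph{1$^o$.} Apply (\ref{eig}) to the matrices $P^TT_kP$ and take nonnegative combinations. This gives $x_1^TT'x_1\le\varkappa^2\Tr(P^TT'P)$ for all $T'\in\bT$. Similarly, $h^TND'N^Th\le\varkappa^2\Tr(WND'N^TW)$ for all $D'\in\bD$. By (\ref{rep}), (\ref{tr}) and $\tau^2=\varkappa^2m$,
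\begin{equation}\label{one}
|x_1|_\cX\le\sqrt{2\tau},\qquad\pi(h)\le\tau.
\end{equation}

\paragraph{2$^o$.} Define $\varrho\ge0$ by
\[
\varrho^2=h^Ta=\|h\|_2^2+\tau^{-1}h^TAT^{-1}A^Th+\|u\|_2^2.
\]
Since $x\in\cX$ and $T\in\bT$, we have $x^TTx\le1$. Hence $h^TAx\le(h^TAT^{-1}A^Th)^{1/2}\le\sqrt\tau\varrho$. Since $\nu\in\cN$, we have $h^TN\nu\le\pi(h)\le\tau$. Adding these inequalities gives $\varrho^2\le\sqrt\tau\varrho+\tau$, so $\varrho\le2\sqrt\tau$. Consequently,
\begin{equation}\label{two}
\|h\|_2\le2\sqrt\tau,\qquad|\nu_1|_\cN\le\|u\|_2\le2\sqrt\tau.
\end{equation}

\paragraph{3$^o$.} By (\ref{one}) and (\ref{two}), $[x-x_1;\nu-\nu_1]\in(1+2\sqrt\tau)\cZ$. By (\ref{split}), $A(x-x_1)+N(\nu-\nu_1)=h$. Proposition \ref{low}(i) therefore gives
\[
\|B(x-x_1)\|\le3\sqrt\tau\,\Risk_*.
\]

\paragraph{4$^o$.} Let $\vartheta=\varkappa+2\sqrt\tau$. Then $x_1/\vartheta\in\cX$ and $\|u/\vartheta\|_2\le1$. By (\ref{split}), (\ref{eig}) and (\ref{two}),
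\[
\big\|\Theta_1^{1/2}(Ax_1+ND^{1/2}u)\big\|_2\le\|\Theta_1^{1/2}a\|_2+\|\Theta_1^{1/2}h\|_2\le\vartheta\sqrt{\Tr\Theta_1}.
\]
Apply (\ref{lmi1}) to $x_1/\vartheta$ and $u/\vartheta$, and maximize over $v\in\cB_*$. We get $\|Bx_1\|\le\vartheta\,\Opt_1$. Altogether,
\[
\|Bx\|\le3\sqrt\tau\,\Risk_*+(\varkappa+2\sqrt\tau)\,\Opt_1.
\]
Since $\sqrt\tau=\sqrt\varkappa\,m^{1/4}$, Proposition \ref{propC} and (\ref{basic}) complete the proof. \qed

\paragraph{Remarks.} {\bf 1.} Outside the logarithms, $m$ enters only through (\ref{df}). One may solve (\ref{game}) with $\tau=\varkappa\sqrt{m'}$ for any $m'\ge1$. If the resulting $W$ satisfies the verifiable condition $\Tr(I_m-W)\le m'$, the theorem holds with $(m')^{1/4}$ in place of $m^{1/4}$.

{\bf 2.} The proof of the second bound does not use that the target is independent of $\nu$. It applies to a target $B[x;\nu]$, with $B[x;D^{1/2}u]$ in place of $Bx$ in (\ref{lmi1}). With $A=0$, it thus covers co-ellitopic {\em signal} sets, such as $\ell_r$-balls with $1\le r\le2$, under an arbitrary sensing matrix.

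\subsection{Illustration}\label{illus}
The second bound of Theorem \ref{main} cannot be obtained by optimizing $\Opt[G]$, nor by a linear estimate. Let $m=2p$. By Kashin's theorem \cite{Ka}, there is a matrix $A$ with $A^TA=I_p$ and $\|Ax\|_1\ge c\sqrt m\|x\|_2$ for all $x$. Take $B=I_p$, $N=I_m$, Euclidean loss, Gaussian noise, and
\[
\cX=\{x:\|x\|_2\le m\},\qquad\cN=\{\nu:\|\nu\|_1\le m\}.
\]
With probability at least $15/16$, the error $[x;\nu]$ of least squares over $\cZ$ satisfies $\|Ax+\nu\|_2\le2\|\xi\|_2\le8\sqrt m$. Then $\|Ax\|_1\le10m$. Hence $\Risk_*\le C\sqrt m$.

On the other hand, $\Opt\ge m$. Here $S_1=I_p$, $T_1=m^{-2}I_p$, $\cS=\cT=[0,1]$ and $\pi(g)=m\|g\|_\infty$. Apply (\ref{lmi}) with $\Theta=\sum_i\gamma_ig_ig_i^T$ to $v=e_j$, $x=me_j$, and average over the coordinate vectors $e_j$ of $\bR^p$. Using $\|g\|_2^2\le\pi^2(g)/m$, we obtain
\[
m\le\lambda+\mu+2m\Tr\Theta\le\lambda+\mu+2\psi^2[G]\sum_i\gamma_i.
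\]
Thus $\Opt\ge m\ge c\sqrt m\,\Risk_*$.

Likewise, every linear estimate $H^T\omega$ has $1/16$-risk at least $m/3$. By symmetry of the noise, its risk is at least its largest bias. If this bias were less than $m/3$, the columns of $H^T$ and the matrix $I_p-H^TA$ would have norms less than $1/3$. This would give $m/9>\Tr(H^TH)\ge4p/9$, a contradiction.

\section{Limits of efficient recovery}\label{lower}
We use the following standard conjecture (see, e.g., \cite{BR,BBH}).
\begin{quote}
{\bf Planted clique conjecture.} Fix $\delta\in(0,1/2)$. Consider a uniformly random graph on ${\sf n}$ vertices, and such a graph with a clique added on a random set of $\lceil{\sf n}^{1/2-\delta}\rceil$ vertices. No randomized polynomial time test distinguishes the two with sum of error probabilities at most $1/3$ for all large ${\sf n}$.
\end{quote}
A polynomial time algorithm reads polynomially many digits of its real inputs. The continuous distributions below can be sampled to that precision with negligible error (cf.\ \cite{MW}), so we describe the reduction in real numbers. Throughout, $\delta\in(0,1/8)$ is fixed and $o(1)$ refers to ${\sf n}\to\infty$.

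\paragraph{Problem construction.} Given a graph on ${\sf n}$ vertices, put
\[
d=\lfloor{\sf n}/4\rfloor,\qquad k=\tfrac14\lceil{\sf n}^{1/2-\delta}\rceil,\qquad\beta=1/\ln d,\qquad\rho=k^{-1}\sqrt d\,\ln d.
\]
Fix disjoint sets $U_0,\dots,U_3$ of $d$ vertices each. Let $s_{ij}=1$ if $ij$ is an edge and $s_{ij}=-1$ otherwise. Define a $d\times d^2$ matrix $V$ by
\[
V_{l,(i,j)}=s_{li}s_{lj},\qquad l\in U_0,\ (i,j)\in U_1\times U_2.
\]
Draw also a $d\times d^2$ matrix $\Gamma$ of independent random signs. Let $m=3d$. The signal is $x=[w;r_1;r_2]\in\bR^{3d}$, the target is $Bx=w$, the loss is Euclidean, and
\[
\cX=\big\{x:\ d^{-1}\|w\|_2^2+\rho^{-2}(\|r_1\|_2^2+\|r_2\|_2^2)\le3\big\}.
\]
The nuisance $\nu=[\theta;\eta_0;\eta_1;\eta_2]\in\bR^{d^2+3d}$ ranges over the unit $\ell_1$-ball. The observation has three blocks in $\bR^d$, with standard Gaussian noise:
\begin{equation}\label{inst}
\begin{aligned}
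\omega_0&=\beta w+\eta_0+\xi_0,\\
\omega_1&=\sqrt d\,(w+r_1-V\theta)+\eta_1+\xi_1,\\
\omega_2&=\sqrt d\,(r_2-\Gamma\theta)+\eta_2+\xi_2.
\end{aligned}
\end{equation}
The terms $\eta_i$ serve only to make $N$ surjective, so that the problem also meets the assumptions of \cite[Theorem 2.1]{BJN}.

\subsection{Risk analysis}
Suppose that a clique is planted. Let $\cC_i$ be its part in $U_i$, and let $w_*\in\bR^d$ be the indicator of $\cC_0$.

\begin{proposition}\label{plant}
With probability $1-o(1)$ over the clique, $V$ and $\Gamma$, the following hold.
\begin{itemize}
\item[\rm(i)] $k/2\le|\cC_i|\le2k$ for $i=0,\dots,3$.
\item[\rm(ii)] There is $[x_*;\nu_*]\in\cZ$ with $Bx_*=w_*$ and $Ax_*+N\nu_*=[\beta w_*;0;0]$.
\item[\rm(iii)] $\Risk_*\le Cd^\delta\ln^2d$.
\end{itemize}
\end{proposition}
{\bf Proof.} Item (i) follows from Chebyshev's inequality. We condition on a clique satisfying it.

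\paragraph{1$^o$.} Let $\theta_*$ be the uniform probability vector on $\cC_1\times\cC_2$, so that $\|\theta_*\|_2^2\le4/k^2$. Put $r_1=V\theta_*-w_*$, $r_2=\Gamma\theta_*$ and $\eta_i=0$. The vector $r_1$ vanishes on $\cC_0$. Each row of $V$ outside $\cC_0$, and each row of $\Gamma$, has identity matrix of second moments. Hence $\bE\|r_i\|_2^2\le4d/k^2$. By Markov's inequality, both $\|r_i\|_2$ are at most $\rho$ with probability $1-o(1)$. This proves (ii).

\paragraph{2$^o$.} Let $\Pi$ be the orthogonal projector onto the line through $w_*$, and let $\Lambda=C\ln^2d$ be as in Proposition \ref{rip}. We claim that, with probability $1-o(1)$,
\begin{equation}\label{key}
\|(I_d-\Pi)V\theta\|_2\le8\|\Gamma\theta\|_2+10\Lambda\|\theta\|_1\qquad\forall\theta.
\end{equation}
By Proposition \ref{rip}, the part of $V\theta$ outside $\cC_0$ has norm at most $2\sqrt d\|\theta\|_2+\Lambda\|\theta\|_1$.

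To treat the rows $l\in\cC_0$, contract each of $\cC_1$ and $\cC_2$ to a single index $*$, with $s_{l*}=1$. Let $\overline\theta$ be obtained by summing the entries of $\theta$ whose indices are identified. Then
\[
(V\theta)_l=\overline\theta_{**}+\sum_{(i,j)\ne(*,*)}s_{li}s_{lj}\overline\theta_{ij},\qquad l\in\cC_0.
\]
The products in this sum are distinct monomials in independent signs. They are therefore orthonormal, and they are independent across $l$. Each $\overline\theta_{ij}$ with $(i,j)\ne(*,*)$ is a sum of at most $2k$ entries of $\theta$. So these coefficients form a vector of Euclidean norm at most $\sqrt{2k}\|\theta\|_2$ and $\ell_1$-norm at most $\|\theta\|_1$. There are at most $2k$ rows, and Proposition \ref{rip} gives
\[
\Big(\sum_{l\in\cC_0}\big[(V\theta)_l-\overline\theta_{**}\big]^2\Big)^{1/2}\le4k\|\theta\|_2+\Lambda\|\theta\|_1.
\]
Since $2k\le\sqrt d$ for large $d$, we conclude that
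\[
\|(I_d-\Pi)V\theta\|_2\le\|V\theta-\overline\theta_{**}w_*\|_2\le4\sqrt d\|\theta\|_2+2\Lambda\|\theta\|_1.
\]
Finally, Proposition \ref{rip} for $\Gamma$ gives $\sqrt d\|\theta\|_2\le2\|\Gamma\theta\|_2+2\Lambda\|\theta\|_1$, and (\ref{key}) follows.

\paragraph{3$^o$.} Fix $V,\Gamma$ satisfying (\ref{key}) and any signal and nuisance in $\cZ$. Let $\widetilde w$ be the $w$-component of the least squares estimate over $\cZ$. Consider the estimate
\[
\widehat w=(I_d-\Pi)\widetilde w+\beta^{-1}\Pi\omega_0.
\]
It depends on the clique, which the definition of $\Risk_*$ allows. With probability at least $15/16$ we have $\|\xi\|_2\le C\sqrt d$ and $\|\Pi\xi_0\|_2\le C$. Mark by primes the components of the least squares error. Then $\|Ax'+N\nu'\|_2\le2\|\xi\|_2$, $\|\nu'\|_1\le2$ and $\|r_i'\|_2\le4\rho$. The last two blocks of (\ref{inst}) give
\[
\|w'-V\theta'\|_2\le4\rho+C,\qquad\|\Gamma\theta'\|_2\le4\rho+C.
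\]
By (\ref{key}), $\|(I_d-\Pi)w'\|_2\le C(\rho+\Lambda)$. The rest of the error of $\widehat w$ is $\beta^{-1}\Pi(\eta_0+\xi_0)$, of norm at most $C\ln d$. Since $\rho\le Cd^\delta\ln d$, (iii) follows. \qed

\subsection{From an estimate to a test}
\begin{theorem}\label{hard}
Assume the planted clique conjecture, and let $\delta\in(0,1/8)$. Consider the problems in which $\cX$ is an ellipsoid, $\cN$ is the unit $\ell_1$-ball, $N$ is surjective, the loss is Euclidean, the noise is standard Gaussian, and $n,p,q\le m^2$. No randomized polynomial time algorithm, given the problem data and $\omega$, guarantees
\[
\Risk_{1/16}[\widehat w]\le m^{1/4-2\delta}\,\Risk_*
\]
on all such problems with $m$ large enough.
\end{theorem}
{\bf Proof.} Suppose that such an algorithm exists. Given a graph, we form the problem (\ref{inst}).

\paragraph{1$^o$.} We turn signs into Gaussian variables by the device of \cite{MW,BBH}. Let $\varphi$ be the standard normal density, let $f_+=\varphi(\cdot-\beta)$, and let $f_-$ be the density proportional to $(2\varphi-f_+)_+$. One can sample $f_-$ by rejection from $\varphi$, with acceptance probability at least $1/2$. Put $\iota=\int(f_+-2\varphi)_+$. Then $\int(2\varphi-f_+)_+=1+\iota$, and therefore
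\[
\big\|\tfrac12(f_++f_-)-\varphi\big\|_{L_1}\le\iota\le\int_{\beta^{-1}\ln2-\beta/2}^\infty\varphi(t)\,dt=o(1/d).
\]
For each $v\in U_3$, form an observation $\omega^v$ as follows. Draw the entries of $\omega_0^v$, indexed by $l\in U_0$, independently from $f_+$ if $s_{lv}=1$ and from $f_-$ otherwise. Draw $\omega^v_1$ and $\omega^v_2$ as independent standard Gaussian vectors.

Run the algorithm on $\omega^v$, and let $\widehat\cC_v$ be the set of indices at which its output exceeds $1/2$. The test declares that a clique is planted if, for some $v\in U_3$, we have $|\widehat\cC_v|\ge k/4$ and at least $k/2$ vertices $i\in U_1$ satisfy
\begin{equation}\label{test}
\sum_{l\in\widehat\cC_v}s_{li}\ge\tfrac12|\widehat\cC_v|.
\end{equation}
This test runs in polynomial time.

\paragraph{2$^o$.} Suppose that there is no planted clique. If the test errs, there are subsets of $U_0$ and $U_1$, of sizes $n_0,n_1\ge k/4$, between which the average sign is at least $1/2$. By Hoeffding's inequality, the probability of this is at most
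\[
\sum_{n_0,n_1\ge k/4}d^{\,n_0+n_1}e^{-n_0n_1/8}=o(1),
\]
because $n_0n_1\ge k(n_0+n_1)/8$ and $k/\ln d\to\infty$.

\paragraph{3$^o$.} Suppose that a clique is planted. Condition on a clique, $V$ and $\Gamma$ satisfying the conclusions of Proposition \ref{plant}, and let $v$ be the first vertex of $\cC_3$. The signs $s_{lv}$ equal 1 on $\cC_0$. They are independent and uniform elsewhere in $U_0$, since $V$ does not involve $U_3$. By 1$^o$ and Proposition \ref{plant}(ii), the law of $\omega^v$ is within $o(1)$ in total variation of the law of $Ax_*+N\nu_*+\xi$. By Proposition \ref{plant}(iii), with probability at least $15/16-o(1)$ the output satisfies
\[
\|\widehat w-w_*\|_2\le Cd^{1/4-\delta}\ln^2d=o(\sqrt k).
\]
Then $\widehat\cC_v$ and $\cC_0$ differ in at most $4\|\widehat w-w_*\|_2^2=o(k)$ elements. Thus $|\widehat\cC_v|\ge k/4$, every $i\in\cC_1$ satisfies (\ref{test}), and the test detects the clique.

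The sum of the error probabilities is at most $1/16+o(1)$, contradicting the conjecture. \qed

On the problems of Theorem \ref{hard} one has $K=L=1$ and $J\le m^2$. There, Theorem \ref{main} gives $\Risk_{1/16}[\widehat w_G]\le C(m\ln(2m))^{1/4}\Risk_*$, so the exponents in the two theorems match.

\appendix
\section{A restricted isometry bound}
Let $\Phi$ be an $n_1\times n_2$ matrix with entries $\pm1$, whose rows are independent and identically distributed with identity matrix of second moments. We use the theorem of Rudelson and Vershynin on bounded orthonormal systems, in the form of \cite[Theorem 12.31]{FR}. It states that if $n_1\ge Cs\ln^4n_2$, then with probability at least $1-n_2^{-\ln^3n_2}$,
\begin{equation}\label{RV}
\tfrac12n_1\|\theta\|_2^2\le\|\Phi\theta\|_2^2\le\tfrac32n_1\|\theta\|_2^2
\end{equation}
for all $\theta$ with at most $s$ nonzero entries.

\begin{proposition}\label{rip}
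Let $d^{1/4}\le n_1\le d\le n_2\le d^2$, and let $\Lambda=C\ln^2d$ with $C$ large enough. With probability $1-o(1)$ as $d\to\infty$, for all $\theta\in\bR^{n_2}$,
\[
\tfrac12\sqrt{n_1}\|\theta\|_2-\Lambda\|\theta\|_1\le\|\Phi\theta\|_2\le2\sqrt{n_1}\|\theta\|_2+\Lambda\|\theta\|_1.
\]
\end{proposition}
{\bf Proof.} Apply (\ref{RV}) with $s=\lfloor cn_1/\ln^4d\rfloor$, which is positive for large $d$. Write $\theta=\theta^0+\theta^1+\dots$, where $\theta^0$ keeps the $s$ entries of largest magnitude, $\theta^1$ the next $s$, and so on. For $i\ge1$ we have $\|\theta^i\|_2\le\|\theta^{i-1}\|_1/\sqrt s$. Hence
\[
\|\theta-\theta^0\|_2\le\|\theta\|_1/\sqrt s,\qquad\|\Phi(\theta-\theta^0)\|_2\le\sqrt{3n_1/(2s)}\,\|\theta\|_1.
\]
It remains to apply (\ref{RV}) to $\theta^0$ and use $\sqrt{n_1/s}\le C\ln^2d$. \qed

\end{document}
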